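# Symbolic knowledge extraction from non-regular neural networks: A sound and complete approach in smoothed output-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rules extracted from a neural network can replace it only if they are both sound and complete. The method of d'Avila Garcez, Broda and Gabbay has both properties for regular networks. For other networks it is incomplete, and in either case it may query exponentially many input vectors.

We give an algorithm that is sound and complete for regular and non-regular networks alike. We prove that, when the first hidden layer has fixed width, it runs in smoothed output-polynomial time. That is, if the weights are polynomially bounded and carry inverse-polynomial noise, then with high probability the time is polynomial in the number of inputs and the number of rules returned. No margin is assumed, and a fixed number of further hidden layers of any width is allowed.

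The proof rests on a structural result: a perturbed network that has a short description by rules has few input vectors near its decision threshold.

Finally, we show that the noise and the restriction on the width are both needed, under standard complexity assumptions. For a single hidden layer, the degree of our polynomial is optimal up to a constant factor.

*Keywords:* Rule extraction; Neural-symbolic integration; Prime implicants; Smoothed analysis

## 1. Introduction

A trained network stores its knowledge in real numbers, whereas its users need statements that they can read and check. Rule extraction translates the former into the latter. An exact translation can always be found by querying all $2^n$ vectors on the $n$ input neurons. This is wasteful when the network computes something simple, which is the case in which rules are most useful.

D'Avila Garcez, Broda and Gabbay [1] studied this conflict between cost and quality. They call a network *regular* if the weights leaving each input neuron have a common sign, and so do the weights entering each output neuron. For regular networks their extraction is sound and complete [1, Theorems 27 and 28], with a worst-case bound of $2^n$ queries. For general networks it is sound but incomplete [1, Theorems 45 and 46].

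Some networks need exponentially many rules, so the natural goal is a running time polynomial in the size of the answer. In the worst case, even this is impossible for two hidden neurons unless P = NP. We show that the networks responsible are rare in every small region of the space of weights.

Consider a network with one layer of $r$ hidden neurons, parameters bounded by $R$, and noise of magnitude $1/\varphi$. Our algorithm always returns exactly its *prime rules*, the sound rules from which no premise can be dropped. If there are $P$ of them, then with probability at least $1-\varepsilon$ it takes time

$$\big(2^r\, n\,(P+1)\,R\,\varphi/\varepsilon\big)^{O(r)}.$$

Here $P$ refers to the particular network drawn, and is not an average over its neighbours. On the way, the algorithm builds an exact decision diagram in time polynomial in the size of the *smallest* sound and complete rule set. For deeper networks we obtain the same conclusions with a larger exponent.

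Section 2 reviews earlier work, and Section 3 fixes the setting. In Section 4 we present the algorithm and prove it sound and complete. In Section 5 we bound its running time, arriving at the main result, Theorem 17. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Related work

Several exact methods have appeared since [1]. Lehmann, Bader and Hitzler [11] obtain reduced logic programs from a network's full input-output behaviour. Bader, Hölldobler and Mayer-Eichberger [2] treat networks of threshold units one unit at a time. Chan and Darwiche [5] compile a single threshold unit into an ordered decision diagram in time $O(n2^{n/2})$. Shi, Shih, Darwiche and Choi [14] use a pseudo-polynomial compilation of units with integer weights, and then combine the units. None of these methods comes with a polynomial bound in terms of the rules of the whole network. Our graph of partial sums is the standard one used in [14].

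Output-sensitive bounds are known in other settings. Boros et al. [4] generate the minimal solutions of a monotone system of linear inequalities in incremental quasi-polynomial time. Madre and Coudert [12] and de Colnet and Marquis [6] list prime implicants in output-polynomial time once a decision diagram is *given*, and we use their procedure as our last step. We know of no earlier output-polynomial bound, smoothed or otherwise, for non-regular networks with real weights and two or more hidden neurons.

Smoothed analysis is due to Spielman and Teng [16]. The idea of rounding perturbed coefficients, and raising the precision until the answer is certified, is taken from Beier and Vöcking [3]. Their analysis isolates an optimal solution of a linear problem, whereas we must classify every input vector of a nonlinear one. On the negative side, Golea [7] proved NP-hardness results for rule extraction, and Soltanalian [15] showed that parameter noise does not make exact verification easy for ReLU networks of unrestricted size.

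The following example shows the difficulty to be overcome.

**Example 1.** Let

$$q(u)=\tanh(u+1)-\tanh(u-1)=\frac{2\sinh 2}{\cosh 2u+\cosh 2}.$$

This function is even and strictly decreasing in $|u|$. For $x\in\{-1,1\}^{2k}$ put $u=\sum_{i\le k}2^{-i}(x_i-x_{k+i})$, and choose $c$ with $q(2^{1-k})<c<q(0)$. The condition $c-q(u)>0$ defines a network with two hidden neurons, which is active exactly when the two halves of $x$ differ.

This network has only $2k$ prime rules. Yet all $2^k$ inactive vectors lie within $O(4^{-k})$ of the threshold, and a decision diagram that reads the inputs in order needs at least $2^k$ nodes. We will see that noise makes this combination of properties unlikely.

## 3. Preliminaries

### 3.1. General

We treat one output neuron $o$ at a time. An input vector $x\in\{-1,1\}^n$ is *active* if it activates $o$. The literal $x_i$ holds when the $i$th input is $1$, and ${\sim}x_i$ holds when it is $-1$. A *rule* has the form $B\to o$, where the *body* $B$ is a consistent set of literals.

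**Definition 2.** A rule, or its body, is *sound* if every vector satisfying the body is active. It is *prime* if it is sound and no proper subset of the body is sound. A rule set is *complete* if every active vector satisfies one of its bodies.

Soundness and completeness agree with [1, Definitions 24 and 25]. The prime rules form a sound and complete set, and they subsume every sound rule. We denote their number by $P$.

**Definition 3.** A *rectangle at position $k$* is a set $A\times C$ with $A\subseteq\{-1,1\}^k$ and $C\subseteq\{-1,1\}^{n-k}$. The *cover number* $m$ is the least integer such that, for every $k$, the set of active vectors is a union of at most $m$ rectangles at position $k$.

The vectors satisfying a body form a rectangle at every position. Hence $m$ is at most the size of any sound and complete rule set, and in particular $m\le P$.

A body that also contains one *M of N* condition, as used in [1], splits into at most $n+1$ rectangles, according to how many literals of the condition hold in the prefix. Thus $m$ is also at most $n+1$ times the size of any sound and complete set of such rules.

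### 3.2. Neural networks

The first hidden layer has $r$ neurons, with potentials $u_j(x)=w_j\cdot x-\theta_j$. Write $u(x)=(u_1(x),\dots,u_r(x))$. The vector $x$ is active if and only if

$$F(x):=G(u(x))-\theta_0>0,$$

where $G:\mathbb R^r\to\mathbb R$ describes the rest of the network. We consider two cases.

- *Single hidden layer.* Here $G(u)=\sum_j v_j\tanh u_j$. These are the networks of [1], after the slope of the activation function is absorbed into the parameters and the activation level $A_{min}$ is absorbed into $\theta_0$.
- *General case.* Here $G$ is any $C^{2r}$ function whose partial derivatives of order $2r$ are bounded in absolute value by some $\Lambda\ge1$.

We fix $G$, together with an integer $R\ge1$ such that $G$ and its first partial derivatives are $R$-Lipschitz in the maximum norm. For a single hidden layer, any $R\ge\sum_j|v_j|$ will do. For tanh networks of fixed depth and fixed $r$, the chain rule shows that $R$ and $\Lambda$ can be taken polynomial in the number of neurons and the largest weight.

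The remaining parameters form the vector $\omega=(w_1,\dots,w_r,\theta_1,\dots,\theta_r,\theta_0)$. We write $m(\omega)$ for the cover number, and call $\omega$ *bounded* if $\|\omega\|_\infty\le R$.

The algorithm knows $R$ and can read the digits of $\omega$. It can also evaluate $G$ to a prescribed accuracy and, as in [1], query whether a vector is active. An evaluation or a query counts as one step. Remark 1 explains how to dispense with exact queries.

### 3.3. Perturbations

**Definition 4.** Let $\varphi\ge1$. A random vector $\omega$ is *$\varphi$-smooth* if, for every Borel set $S$ and every vector $z$,

$$\big|\Pr[\omega+z\in S]-\Pr[\omega\in S]\big|\le\varphi\|z\|_1 .$$

For example, start from arbitrary parameters and add independent noise to each, either uniform on an interval of length $1/\varphi$ or Gaussian with standard deviation $1/\varphi$. Shifting one coordinate at a time shows that the result is $\varphi$-smooth. Our results therefore apply to all but an $\varepsilon$-fraction of *every* cube of side $1/\varphi$ of bounded parameter vectors.

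Taking $S=\{\theta_0\le c\}$ shows that $\theta_0$ falls in a given interval of length $\delta$ with probability at most $\varphi\delta$.

## 4. The extraction algorithm

### 4.1. Rules from decision diagrams

A *decision diagram* has levels $0,\dots,n$, with a single root at level $0$ from which all nodes are reachable. Each node at a level $k<n$ has two edges to the next level, one for each value of $x_{k+1}$. The nodes at level $n$ are labelled active or inactive. The next lemma is known [6,12], and we include its short proof.

**Lemma 5.** *The prime rules of a decision diagram can be computed with $\mathrm{poly}(n,P)$ steps per node.*

**Proof.** Each node computes a function of the inputs not yet read. We find its prime bodies by working upwards from level $n$. An active final node has only the empty body, and an inactive one has none.

Suppose that a node reads $x_i$, and that its children have the sets of prime bodies $\Pi_+$ and $\Pi_-$. For $B\in\Pi_+$ and $B'\in\Pi_-$, form the bodies $B\cup\{x_i\}$, the bodies $B'\cup\{{\sim}x_i\}$, and the consistent unions $B\cup B'$. All are sound for the node, and every sound body contains one of them. The minimal ones are therefore the node's prime bodies.

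It remains to see that no node has more than $P$ prime bodies. Let $B$ be prime for a node. Together with the literals on a path to that node, it is sound for the root, and so contains a prime body $B^*$ of the root. The part of $B^*$ on the unread inputs is sound for the node and lies in $B$, so it equals $B$. Thus $B^*$ determines $B$. □

### 4.2. Building the diagram

Rounding the weights settles every vector that is far from the threshold. We raise the precision until the unsettled vectors are few enough to be queried individually.

**Knowledge extraction algorithm**

1. For $\rho=\frac12,\frac14,\frac18,\dots$ do:

   (a) Choose integers $\hat w_{ji}$ with $|w_{ji}-(\rho/n)\hat w_{ji}|\le\rho/n$.

   (b) Build the layered graph whose nodes at level $k$ are the vectors $\big(\sum_{i\le k}\hat w_{ji}x_i\big)_{j\le r}$, with an edge for each value of the next input. Let $s(x)$ be the final node reached by $x$.

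   (c) For each final node $s$, compute a rational $g(s)$ within $R\rho$ of $G\big((\rho/n)s-(\theta_1,\dots,\theta_r)\big)-\theta_0$. Call $s$, and all vectors reaching it, *undecided* if $|g(s)|\le2R\rho$. Label every other final node active if $g(s)>0$, and inactive otherwise.

   (d) Count the undecided vectors by counting paths. If there are at most $(3nR/\rho)^{4r+1}$, leave the loop.

2. List the undecided vectors by tracing their paths backwards, and query each one.

3. Form the prefix tree of the undecided vectors, and label its leaves with the answers. Direct each missing edge to the node of the layered graph reached by the corresponding prefix, and delete unreachable nodes. If no vector is undecided, use the layered graph itself.

4. Apply Lemma 5 to the resulting diagram.

The algorithm needs no knowledge of $m$, $P$ or the noise. To analyse it, put

$$X_\rho=\{x:\ |F(x)|\le4R\rho\}.$$

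**Theorem 6** (Soundness and completeness)**.** *For every bounded $\omega$, the algorithm terminates and returns exactly the prime rules. At each precision $\rho$, all undecided vectors lie in $X_\rho$. If the loop ends at precision $\rho$, then steps 1–3 take $(3nR/\rho)^{O(r)}$ steps.*

**Proof.** Rounding changes each potential by at most $\rho$, so $|F(x)-g(s(x))|\le2R\rho$. Hence the labels given in step 1(c) are correct, and undecided vectors lie in $X_\rho$. The loop ends because there are only $2^n$ vectors.

In the final diagram, an undecided vector stays in the prefix tree and receives the answer to its query. Any other vector ends at a labelled node of the layered graph. The diagram is therefore exact, and Lemma 5 yields the prime rules.

Since $|\hat w_{ji}|\le nR/\rho+1$, each level of the graph has at most $(5n^2R/\rho)^r$ nodes. Together with the bound in step 1(d), this gives the running time. □

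## 5. The running time of the extraction algorithm

We must show that the loop ends early when the cover number is small. We first prove that a large set $X_\rho$ gives a rectangle on which the potentials are nearly constant. A small change of weights can then impose a pattern on this rectangle that needs many rules, and the pattern persists as the change grows. Such a network is thus followed, along a line in parameter space, by a long stretch of networks with large cover number. Few networks with small cover number can be in that position.

### 5.1. Clusters

**Definition 7.** A *$(K,\rho)$-cluster* is a rectangle $A\times C$ with $|A|=|C|=K$ that contains a vector $x^*\in X_\rho$ such that $\|u(y)-u(x^*)\|_\infty\le2\rho$ for all $y\in A\times C$.

Every vector $y$ of the cluster has $|F(y)|\le6R\rho$. A $(K,\rho)$-cluster is also a $(K,\rho')$-cluster for every $\rho'\ge\rho$.

**Lemma 8.** *Let $T\ge1$ and $X\subseteq\{-1,1\}^n$ with $|X|>2nT^2$. Then, for some $k$, more than $T$ vectors of $X$ have pairwise distinct prefixes of length $k$ and pairwise distinct suffixes of length $n-k$.*

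**Proof.** For each $k$, regard $X$ as the edge set of a bipartite graph between prefixes and suffixes. If the conclusion fails, König's theorem gives a vertex cover consisting of a set $A_k$ of prefixes and a set $C_k$ of suffixes, with $|A_k|+|C_k|\le T$. For $k=0$ we take just the empty prefix, and for $k=n$ just the empty suffix.

Given $x\in X$, let $k$ be the largest index with $(x_1,\dots,x_k)\in A_k$. Then $k<n$ and $(x_{k+2},\dots,x_n)\in C_{k+1}$. So $x$ is determined by $k$, a member of $A_k$, the value $x_{k+1}$ and a member of $C_{k+1}$. This gives $|X|\le2nT^2$, a contradiction. □

**Proposition 9.** *Let $\omega$ be bounded and $0<\rho\le1$. If there is no $(K,\rho)$-cluster, then*

$$|X_\rho|\le2nK^2(3nR/\rho)^{4r}.$$

**Proof.** Cover $[-nR,nR]^r$ by $S\le(3nR/\rho)^r$ disjoint half-open cubes of side $\rho$. Suppose the bound fails, and apply Lemma 8 to $X_\rho$ with $T=KS^2$.

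Classify the resulting vectors by the two cubes containing $\big(\sum_{i\le k}w_{ji}x_i\big)_j$ and $\big(\sum_{i>k}w_{ji}x_i\big)_j$. Some $K$ of them share both cubes. Their prefixes and suffixes form a $(K,\rho)$-cluster, with any one of the $K$ vectors as $x^*$. □

### 5.2. Steep networks

To act on a cluster, we need a hidden neuron that has an appreciable effect on the output there.

**Definition 10.** The vector $\omega$ is *$\gamma$-steep* if $\|\nabla G(u)\|_\infty\ge\gamma$ for all $u\in[-2nR,2nR]^r$ with $|G(u)-\theta_0|\le\gamma$.

For a single hidden layer, steepness follows from an elementary argument. For the general case only, we use the following instance of Yomdin's quantitative Sard theorem ([17]; see [18, Theorem 9.2], with one-dimensional range and smoothness $2r$).

> For every $r$ there is a constant $c_r\ge1$ with the following property. Let $G$ be a $C^{2r}$ function on a ball of radius $D$ in $\mathbb R^r$, with derivatives of order $2r$ bounded by $\Lambda$. Let $\lambda>0$ and $\eta=\lambda D$. Then the values of $G$ at the points where $\|\nabla G\|_2\le\lambda$ can be covered by at most $c_r\big(1+(\Lambda D^{2r}/\eta)^{1/2}\big)$ intervals of length $\eta$.

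Fix $0<\varepsilon\le1$, put $D=2rnR$, and define

$$\gamma=\begin{cases}\dfrac{\varepsilon}{2^{r+2}(r+1)\varphi}&\text{for a single hidden layer,}\\[3mm] \dfrac{\varepsilon^2}{144\,c_r^2\,\varphi^2\,r\,\Lambda D^{2r+1}}&\text{in the general case.}\end{cases}\tag{1}$$

**Lemma 11.** *A $\varphi$-smooth $\omega$ is $\gamma$-steep with probability at least $1-\varepsilon/2$.*

**Proof.** Suppose that $u$ witnesses the failure of steepness.

For a single hidden layer, every $j$ satisfies
$$|v_j|(1-|\tanh u_j|)\le|v_j|(1-\tanh^2u_j)=|\partial_jG(u)|<\gamma.$$
So $G(u)$ is within $r\gamma$ of one of the $2^r$ sums $\sum_j\pm v_j$, and $\theta_0$ is within $(r+1)\gamma$ of that sum. This has probability at most $2^{r+1}(r+1)\gamma\varphi=\varepsilon/2$.

In the general case, apply Yomdin's theorem to the ball of radius $D$ about the origin, with $\lambda=r\gamma\le1$. Then $\theta_0$ lies within $\gamma\le\eta$ of one of the covering intervals. Since $\Lambda D^{2r}/\eta\ge1$, this has probability at most
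$$3\eta\varphi\cdot2c_r(\Lambda D^{2r}/\eta)^{1/2}=6c_r\varphi\,(r\gamma\Lambda D^{2r+1})^{1/2}=\varepsilon/2.\qquad\square$$

### 5.3. Clusters in networks with few rules

The next lemma supplies the pattern to be imposed on a cluster. It is the triangular fooling set familiar from communication complexity [10].

**Lemma 12.** *Let $m\ge0$ be an integer, let $K=75n(m+1)$, and let $A\times C$ be a rectangle with $|A|=|C|=K$. Choose $\xi\in\{1,\dots,K\}^n$ and $\tau\in\{-nK,\dots,nK\}$ uniformly and independently. With probability at least $1/(6nK)$, there are $a_0,\dots,a_m\in A$ and $b_0,\dots,b_m\in C$ such that*

$$\xi\cdot(a_i,b_i)=\tau\ \text{ for all } i,\qquad \xi\cdot(a_i,b_l)\le\tau-1\ \text{ for all } i<l.\tag{2}$$

**Proof.** Split $\xi=(\xi',\xi'')$ at the position of the rectangle. For distinct $a,a'\in A$, we have $\xi'\cdot a=\xi'\cdot a'$ with probability at most $1/K$. By Markov's inequality, with probability at least $3/4$ there are at most $4K$ such ordered pairs. In that event, the Cauchy–Schwarz inequality shows that $\xi'\cdot a$ takes at least $K^2/(K+4K)=K/5$ values on $A$. The same argument applies to $\xi''$ on $C$, so both conclusions hold with probability at least $1/2$.

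Fix such a $\xi$. There are at least $K^2/25$ pairs consisting of a value on $A$ and a value on $C$. Their sums lie among the $2nK+1\le3nK$ possible values of $\tau$. Some value is therefore the sum of at least $K/(75n)=m+1$ pairs, and it is chosen as $\tau$ with probability at least $1/(3nK)$.

Write $m+1$ of these pairs as $(\alpha_i,\tau-\alpha_i)$, with integers $\alpha_0<\dots<\alpha_m$. Prefixes $a_i$ and suffixes $b_i$ attaining these values satisfy (2). □

**Lemma 13.** *Let $\omega$ be $\varphi$-smooth. For a Borel set $\Omega$, a vector $z$ and an integer $L\ge1$, put*
$$E=\{\omega'\in\Omega:\ \omega'+\ell z\notin\Omega\text{ for }\ell=1,\dots,L\}.$$
*Then $\Pr[\omega\in E]\le1/L+\varphi L\|z\|_1$.*

**Proof.** The $L$ events $\omega+\ell z\in E$, for $\ell=1,\dots,L$, are pairwise disjoint. Each has probability at least $\Pr[\omega\in E]-\varphi L\|z\|_1$. □

For each integer $m\ge0$ we now set

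$$K_m=75n(m+1),\qquad L_m=\left\lceil\frac{96\,rnK_m(m+1)^2}{\varepsilon}\right\rceil,\qquad t_m=\frac{\gamma}{20\,nK_m\varphi RL_m^2},\qquad \rho_m=\frac{\gamma t_m}{13R}.\tag{3}$$

**Proposition 14.** *Let $\omega$ be $\varphi$-smooth and $m\ge0$. Let $H_m$ be the event that $\omega$ is bounded and $\gamma$-steep, has $m(\omega)\le m$, and has a $(K_m,\rho_m)$-cluster. Then*
$$\Pr[H_m]\le\frac{\varepsilon}{4(m+1)^2}.$$

**Proof.** We omit the subscripts in (3). Let $\Omega$ be the set of all parameter vectors, bounded or not, with cover number at most $m$. It is Borel, since membership depends only on the signs of the finitely many continuous functions $\omega\mapsto F(x)$.

Independently of $\omega$ and of each other, choose $j\in\{1,\dots,r\}$ and $\sigma\in\{-1,1\}$ uniformly, and choose $\xi,\tau$ as in Lemma 12. Let $z$ be the shift that adds $2\sigma t\xi$ to $w_j$, adds $\sigma t(2\tau-1)$ to $\theta_j$, and changes nothing else. Then $\|z\|_1\le5nKt$. Passing from $\omega$ to $\omega+\ell z$ changes only the $j$th potential of a vector $y$, and changes it by

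$$\sigma\ell t\,d(y),\qquad\text{where } d(y)=2(\xi\cdot y-\tau)+1.$$

The number $d(y)$ is an odd integer with $|d(y)|\le5nK$.

Fix $\omega\in H_m$, with a cluster $A\times C$ and its vector $x^*$. We have $u(x^*)\in[-2nR,2nR]^r$ and $|F(x^*)|\le4R\rho\le\gamma$. By steepness, at least one of the $2r$ choices of $(j,\sigma)$ satisfies

$$\sigma\,\partial_jG(u(x^*))\ge\gamma.\tag{4}$$

By Lemma 12, conditions (2) and (4) hold together with probability at least $1/(12rnK)$ over the choice of $z$. We claim that they imply $\omega+\ell z\notin\Omega$ for $\ell=1,\dots,L$.

By (4) and the Lipschitz bound, $\sigma\,\partial_jG\ge\gamma/2$ at all points within distance $\gamma/(2R)$ of $u(x^*)$ in the maximum norm. For $y\in A\times C$, the potentials stay in this region throughout the shift, because

$$2\rho+5nKLt\le\frac{\gamma}{4R}+\frac{\gamma}{4R}.$$

Hence $F(y)$ moves in the direction of the sign of $d(y)$, by at least $\gamma t/2>6R\rho$. Before the shift we had $|F(y)|\le6R\rho$. So, under $\omega+\ell z$, a vector $y$ of the cluster is active if and only if $d(y)>0$.

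By (2), the $m+1$ vectors $(a_i,b_i)$ are now active, while $(a_i,b_l)$ is inactive for $i<l$. No rectangle of active vectors at this position contains two of the vectors $(a_i,b_i)$. The cover number of $\omega+\ell z$ thus exceeds $m$, which proves the claim.

Let $E_z$ be the set defined in Lemma 13 for $\Omega$, $z$ and $L$. We have shown that every $\omega\in H_m$ lies in $E_z$ with probability at least $1/(12rnK)$ over $z$. Averaging over $\omega$, and applying Lemma 13 to each fixed $z$, we obtain

$$\frac{\Pr[H_m]}{12rnK}\le\mathbb E_z\Pr_\omega[\omega\in E_z]\le\frac1L+5nK\varphi Lt\le\frac2L.$$

The choice of $L$ gives the stated bound. □

### 5.4. Assembling the final bound

**Corollary 15.** *Let $\omega$ be $\varphi$-smooth. Outside an event of probability at most $\varepsilon$, a bounded $\omega$ with cover number $m$ has no $(K_m,\rho_m)$-cluster.*

**Proof.** Exclude the failure of steepness and all the events $H_m$. By Lemma 11 and Proposition 14, their total probability is at most
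$$\frac\varepsilon2+\frac\varepsilon4\sum_{m\ge0}(m+1)^{-2}<\varepsilon.\qquad\square$$

**Theorem 16** (Few vectors near the threshold)**.** *Outside the event of Corollary 15, every bounded $\omega$ satisfies*

$$|X_\rho|\le(3nR/\rho)^{4r+1}\qquad\text{for all } 0<\rho\le\rho_{m(\omega)}.$$

**Proof.** Put $m=m(\omega)$. There is no $(K_m,\rho_m)$-cluster, and hence no $(K_m,\rho)$-cluster. By (3) we have $2nK_m^2\le1/\rho_m\le1/\rho$. Now apply Proposition 9. □

**Theorem 17** (Main theorem)**.** *The extraction algorithm is sound and complete for every bounded $\omega$. Let $\omega$ be $\varphi$-smooth and $0<\varepsilon\le1$. Outside an event of probability at most $\varepsilon$, if $\omega$ is bounded, the algorithm builds an exact decision diagram within $T$ steps and returns all $P$ prime rules within $T\cdot\mathrm{poly}(n,P)$ steps, where*

$$T=\begin{cases}\big(2^r\,n\,(m+1)\,R\,\varphi/\varepsilon\big)^{O(r)}&\text{for a single hidden layer,}\\[1mm] \kappa_r\,\big(n\,(m+1)\,R\,\Lambda\,\varphi/\varepsilon\big)^{O(r^2)}&\text{in the general case.}\end{cases}$$

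*Here $m=m(\omega)$ is at most the size of the smallest sound and complete rule set, so $m\le P$. The constant $\kappa_r$ depends only on $r$, and the constants in the exponents are absolute.*

**Proof.** Soundness and completeness are given by Theorem 6. Undecided vectors lie in $X_\rho$, so by Theorem 16 the loop ends no later than the first precision $\rho\le\rho_m$. It therefore ends with $\rho\ge\rho_m/2$.

By (3), $1/\rho_m$ is bounded by a fixed polynomial in $r$, $n$, $m+1$, $R$, $\varphi$, $1/\varepsilon$ and $1/\gamma$. Substituting (1) into the time bound of Theorem 6 gives $T$. Lemma 5 accounts for the last step. □

**Remark 1.** Exact queries can be replaced by numerical evaluation. Shifting $\theta_0$ shows that $\Pr[|F(x)|\le\delta]\le2\varphi\delta$ for each $x$. So, outside a further event of probability $\varepsilon$, all $x$ satisfy $|F(x)|>\varepsilon/(2^{n+1}\varphi)$. Computing $F$ to $O(n+\log(\varphi/\varepsilon))$ binary places then answers every query. For a tanh network this takes time polynomial in the number of places and the size of the network.

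## 6. Limits of the method

Theorem 17 allows an exceptional set of networks, and its exponent grows with $r$. Both features are unavoidable, already for a single hidden layer.

**Proposition 18.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm lists the prime rules of every network with two hidden neurons and rational parameters in $[-2,2]$ in time polynomial in the length of the input and the number of prime rules.*

**Proof.** The NP-complete Partition problem [9] asks, for positive integers $c_1,\dots,c_n$, whether $c\cdot x=0$ for some $x\in\{-1,1\}^n$. Put $b=\sum_ic_i$, and take $q$ from Example 1. Since $q(0)-q(1/b)=\Omega(b^{-2})$, we can compute in polynomial time a rational $\theta_0$ strictly between $q(1/b)$ and $q(0)<2$.

The network $F(x)=q(c\cdot x/b)-\theta_0$ is active exactly on the solutions, so queries are easy to answer. If there is no solution, then $P=0$, and the supposed algorithm returns the empty list within a known polynomial time. Running it for that long decides Partition. □

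The next reduction groups variables in the manner of Pătraşcu and Williams [13]. It assumes the randomized Exponential Time Hypothesis. By sparsification [8] and the standard linear-size reduction from 3-SAT, this hypothesis gives a constant $a>0$ such that positive 1-in-3-SAT with at most $\nu$ variables and $\nu$ clauses has no bounded-error algorithm running in time $O(2^{a\nu})$.

**Proposition 19.** *Assume the randomized Exponential Time Hypothesis. There is $c>0$ such that the following holds for every sufficiently large $r$ divisible by $4$. No algorithm for networks with one layer of $r$ hidden neurons lists the prime rules within $O\big((n(P+1)R\varphi)^{cr}\big)$ steps, with probability at least $2/3$, under every $\varphi$-smooth distribution of bounded parameters.*

**Proof.** Let $r=4k$. Split the variables of a 1-in-3-SAT instance into $k$ groups of size at most $\lceil\nu/k\rceil$, and do the same with the clauses. Create one input neuron for each assignment to each group of variables, and call that assignment *selected* if the input is $1$. Then $n\le k2^{\lceil\nu/k\rceil}$.

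We impose $2k$ equations. For each group of variables, exactly one assignment must be selected. For each group of clauses, we require $\sum_l4^lN_l=\sum_l4^l$, where $N_l$ counts the true variables of the group's $l$th clause, summed over the selected assignments. When the first $k$ equations hold, each $N_l$ is at most $3$, so the others say that every $N_l$ is $1$. We thus have integer-valued affine functions $e_1,\dots,e_{2k}$ on $\{-1,1\}^n$ that have a common zero if and only if the instance is satisfiable.

Take hidden neurons with potentials $(2r+2)\big(\frac12\pm e_i(x)\big)$, output weights $1$, and $\theta_0=r-1$. Perturb each entry of $\omega$ independently and uniformly by at most $1/(4(n+1))$, so that $\varphi=2(n+1)$. This moves $\theta_0$ and each potential by at most $1/4$.

At a common zero, all potentials are at least $r$. Since $\tanh r\ge1-1/(2r)$, we get $G\ge r-\frac12$. At any other vector, some potential is at most $-r$, and $G\le r-\frac32$. Every perturbed network is therefore active exactly on the common zeros. In particular, $P=0$ for unsatisfiable instances.

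For fixed $k$, the numbers $n$, $R$ and $\varphi$ are $O(2^{c_0\nu/k})$ for an absolute constant $c_0$. Simulate the supposed algorithm up to its time bound for $P=0$, drawing digits of the noise on demand and answering queries from the equations. Declare the instance unsatisfiable exactly if the empty list is returned. The simulation has polynomial overhead, so it decides the instance with bounded error in time $O\big(2^{c_1(c+1/k)\nu}\big)$ for an absolute constant $c_1$. For small $c$ and large $k$, this contradicts the hypothesis. □

## 7. Conclusion

The extraction method of [1] gives up completeness on non-regular networks in order to save time. We have shown that, for a first hidden layer of fixed width, completeness can be kept at a cost polynomial in the number of rules. This holds for all but a small fraction of the networks in any small cube of bounded parameters. For a single hidden layer the exponent is $O(r)$, and Proposition 19 shows that this order is optimal under the randomized Exponential Time Hypothesis.

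The result has three limitations. The rules describe the network as given, noise included, and adding noise to a network may change its rules and their number. The degree of the polynomial is large, and we make no claim about practical performance. Lastly, although the decision diagram is polynomial in the size of the smallest rule set, the list of all prime rules may be longer than that set. Whether a rule set of nearly minimum size can be extracted within the same time as the diagram is left open.
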